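\documentclass{article}
\usepackage{amssymb,amsmath,amsthm,cite}
\theoremstyle{definition}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathfrak{F}}
\newcommand{\G}{\mathfrak{G}}
\newcommand{\var}{\operatorname{var}}

\begin{document}

\title{\bf Gaussian tails for self-normalized martingales without a central limit theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\begin{minipage}{120mm}
{\bf\small Abstract}.\hskip 2mm {\small
Exponential inequalities bound the tail of a self-normalized martingale from above by roughly $e^{-t^2/2}$. Matching lower bounds are known when the conditional variance is nearly constant. We prove two-sided bounds under a coupling condition which allows the conditional variance to stay random and the central limit theorem to fail. The lower bound has a correction $e^{-Ct}$, which we show cannot be removed. The result covers every non-degenerate function of independent variables with bounded differences, revealed in random order. It also shows that the self-normalized length of the shortest tour through $n$ random points has the standard normal moderate deviation rate in every dimension $d\ge2$, for all $1\ll t\ll\sqrt n$. On logarithmic average, the ratio of its tail to the normal tail tends to one.}
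\end{minipage}
\end{center}

\section{Introduction}

Dividing a martingale by the square root of its quadratic variation tends to produce Gaussian tails. For martingale differences $(\xi_k,\F_k)$, write
\[
S_n=\sum_{k=1}^n\xi_k,\quad [S]_n=\sum_{k=1}^n\xi_k^2,\quad
\langle S\rangle_n=\sum_{k=1}^n\E[\xi_k^2|\F_{k-1}],\quad
W_n=\frac{S_n}{\sqrt{[S]_n}},
\]
with $0/0=0$. For i.i.d.\ differences with finite positive variance, Shao \cite{S97} proved that
\begin{equation}\label{mdp}
t_n^{-2}\ln\PP(W_n\ge t_n)\to-\frac12
\qquad\text{if } t_n\to\infty,\quad t_n=o(\sqrt n).
\end{equation}
With a finite third moment, the ratio $\PP(W_n\ge t)/(1-\Phi(t))$ tends to one for $0\le t=o(n^{1/6})$, where $\Phi$ is the normal distribution function; see Jing, Shao and Wang \cite{JSW03}. Shao and Zhou \cite{SZ16} treated independent sums with a small nonlinear remainder. Fan, Grama, Liu and Shao \cite{FGLS19} treated martingales for which $\langle S\rangle_n/\var(S_n)$ is close to one. In all these cases $S_n$ is asymptotically normal.

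When the variance stays random, upper bounds survive; see \cite{PKL04,BT08,DP09}. For example, for differences that are heavy on left in the sense of Bercu and Touati \cite{BT08}, Zhang \cite{Z20} used the method of Liptser and Spokoiny \cite{LS00} to obtain
\begin{equation}\label{zhang}
\PP\big(W_n\ge t,\ b\le\sqrt{[S]_n}\le bM\big)
\le\sqrt e\,\big(1+2(1+t)\ln M\big)e^{-t^2/2}.
\end{equation}
There is no general converse. Run a symmetric random walk with steps $\pm n^{-1/2}$. Stop it at time $n$ if $S_n<t$, and otherwise at time $4n$. The quadratic variation is $1$ or $4$. However, $W_{4n}\ge t$ forces $2S_n+S_{4n}\ge4t$ for the unstopped walk. By Hoeffding's inequality this has probability at most $e^{-2t^2/3}$.

The traveling salesman problem (TSP) is a natural test case. Let $T_n$ be the length of the shortest tour through $n$ independent uniform points of $[0,1]^d$, and let $d_1,\dots,d_n$ be the martingale differences obtained by revealing the points one by one. Cerf et al.\ \cite{C97} predicted Gaussian fluctuations. For $d=2$, Rhee and Talagrand \cite{RT89} and Rhee \cite{R91} proved upper and lower bounds of Gaussian type with unspecified constants, and Su \cite{Su26} recently proved the central limit theorem. For $d\ge3$, to our knowledge, neither the central limit theorem nor the concentration of $\sum d_i^2$ is known.

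Self-normalization was applied to the TSP by de la Pe\~na and Pang \cite{DP09}. Zhang \cite[Theorem 3.4]{Z20} considers the ratio
\begin{equation}\label{ratio}
W_n=\frac{T_n-\E T_n}{\sqrt{\sum_{i=1}^nd_i^2}}
\end{equation}
and states a bound of the form \eqref{zhang} with $M=n^{1/d}$. The argument given there takes the $d_i$ to be nonnegative, which a nonzero martingale difference cannot be, so we do not use it.

Here we give a condition under which $t^2/2$ is the true exponent, with no assumption that the variance concentrates. It yields \eqref{mdp} for both tails of \eqref{ratio} in every dimension. We do not prove the central limit theorem for the TSP in dimension $d\ge3$.

The main work is the lower bound. Cram\'er's change of measure with parameter $\lambda$ moves $W_n$ to about $\lambda\sqrt{\langle S\rangle_n}$. As $\lambda$ increases, this quantity can jump over $t$, as it does in the example above. We show that the new measure satisfies a Poincar\'e type inequality with constant $e^{o(\lambda^2)}$. The skipped values therefore keep a probability $e^{-o(\lambda^2)}$, which is enough.

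Section 2 states the martingale results, Section 3 applies them, and Section 4 contains the proofs.

\section{Main Result}

Let $X_1,\dots,X_n$ be a random sequence with values in a standard Borel space. Let $\F_k=\sigma(X_1,\dots,X_k)$, with $\F_0$ trivial, and let $(\xi_k,\F_k)$ be martingale differences.

A \emph{$j$-coupling} is a pair $(X,X')$ of copies of this sequence, with joint filtration $(\G_k)$, having the following properties. Given $\G_{k-1}$, each of $X_k$ and $X_k'$ has the conditional law determined by its own past. The copies agree before time $j$. Finally, $X_j$ and $X_j'$ are conditionally independent given $\G_{j-1}$. A prime marks a quantity computed from $X'$.

A probability $\Q$ is \emph{admissible} if $d\Q/d\PP=q_1\cdots q_n$, where $q_k$ is $\F_k$-measurable, $\E[q_k|\F_{k-1}]=1$ and $1/2\le q_k\le3/2$.

Fix $L\ge2$, $\alpha\in[0,1/2]$ and $0<N\le n$, and put
\[
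c_k=\frac{L}{\sqrt n}\Big(\frac{n}{n-k+1}\Big)^{\alpha},
\qquad n_0=\lfloor(1-1/L)n\rfloor .
\]
We use three conditions.
\begin{itemize}
\item[(A1)] We have $|\xi_k|\le c_k$ for all $k$. For each $j$ there is a $j$-coupling such that
\[
|S_k-S_k'|\le c_k\quad(k\ge j),\qquad
\E[(\xi_k-\xi_k')^2|\G_{k-1}]\le\frac{c_k^2}{n-k+1}\quad(k>j).
\]
\item[(A2)] $\PP(\langle S\rangle_{n_0}<1/L)\le e^{-N}$.
\item[(A3)] For every admissible $\Q$ and $\theta\in(0,1]$, with $\Q$-probability at least $1-Le^{-n\theta/L}$, the following holds for all $k$:
\begin{equation}\label{mom}
\E[|\xi_k|^p|\F_{k-1}]\le L(n^{-p/2}+\theta c_k^p),\qquad p=1,2,3,4.
\end{equation}
\end{itemize}
The conditional expectation in \eqref{mom} is taken under $\PP$. Condition (A1) is the essential one, and (A2) excludes degeneracy. For $\alpha=0$, condition (A3) is automatic after enlarging $L$. Set $\ell(t)=1$ if $\alpha<1/2$, and $\ell(t)=\ln(et)$ if $\alpha=1/2$.

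\begin{theorem}\label{main}
Assume (A1)--(A3). There are $c,C>0$, depending only on $L$ and $\alpha$, such that for $1\le t\le c\sqrt N$,
\begin{equation}\label{two}
\exp\Big\{-\frac{t^2}2-Ct\ell(t)-\frac{Ct^3}{\sqrt n}\Big\}
\le\PP(W_n\ge t)\le
Ct^3\exp\Big\{-\frac{t^2}2+\frac{Ct^3}{\sqrt n}\Big\}.
\end{equation}
The same holds for $-W_n$.
\end{theorem}

\begin{corollary}
Let a sequence of martingales satisfy (A1)--(A3) with fixed $L,\alpha$ and with $N=N_n$. If $t_n\to\infty$ and $t_n=o(\sqrt{N_n})$, then
\[
t_n^{-2}\ln\PP(\pm W_n\ge t_n)\to-\frac12 .
\]
\end{corollary}

Our next result is a two-sided form of McDiarmid's inequality. Let $Y_1,\dots,Y_n$ be independent. Let $(I_1,\dots,I_n)$ be a uniform random permutation independent of them, and take $X_k=(I_k,Y_{I_k})$. The \emph{random order martingale} of $f=f(Y_1,\dots,Y_n)$ is $S_k=\E[f|\F_k]-\E f$. If $f$ is symmetric and the $Y_i$ are i.i.d., it has the same law as the martingale obtained from the natural order.

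\begin{theorem}\label{bd}
Suppose that changing one coordinate changes $f$ by at most $K/\sqrt n$. Suppose also that the random order martingale satisfies
$\PP(\langle S\rangle_n<1/K)\le e^{-N}$ for some $N\le n$. Then \eqref{two} holds for $\pm W_n$ and $1\le t\le c\sqrt N$, with $\ell=1$ and constants depending only on $K$.
\end{theorem}

These hypotheses do not imply asymptotic normality. For example, take random signs $Y_i$ and $f=\varphi(n^{-1/2}\sum Y_i)$ with $1\le\varphi'\le2$. The theorem applies with $N=n$, while $S_n$ converges in law to $\varphi(Z)-\E\varphi(Z)$, with $Z$ standard normal.

The linear term in the lower bound has no counterpart for independent sums. It is nevertheless necessary.

\begin{theorem}\label{sharp}
There are $L,c>0$ with the following property. For every large $t$ and all sufficiently large even $n$, some martingale satisfies (A1)--(A3) with $\alpha=0$ and $N=n$, and has
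\[
\PP(W_n\ge t)\le e^{-t^2/2-ct}.
\]
\end{theorem}

Thus the ratio to the normal tail need not tend to one. After averaging over $t$, it does. This last result needs no coupling.

\begin{theorem}\label{avg}
Let a martingale satisfy $1/L\le[S]_n\le L$ and $\sum_k|\xi_k|^3\le\varepsilon$ almost surely. There are $c,C>0$, depending only on $L$, such that for $1\le b\le c\varepsilon^{-1/3}$,
\begin{equation}\label{logavg}
\Big|\int_1^b\frac{\PP(W_n\ge t)}{1-\Phi(t)}\,\frac{dt}{t}-\ln b\Big|\le C.
\end{equation}
\end{theorem}

\section{Application}

\subsection{Stochastic TSP Problem}

Let $d\ge2$, and let $X_1,\dots,X_n$ be i.i.d.\ with law $\mu$ on $[0,1]^d$. Assume that $\mu$ has a density with values in $[1/\kappa,\kappa]$. Let $T_n$ be the length of the shortest closed tour through these points. Put $d_i=\E[T_n|\F_i]-\E[T_n|\F_{i-1}]$, and define $W_n$ by \eqref{ratio}.

\begin{theorem}\label{tsp}
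The following statements hold for $W_n$ and $-W_n$, with constants depending only on $d$ and $\kappa$.
\begin{itemize}
\item[(i)] Inequality \eqref{two} holds for $1\le t\le c\sqrt n$, with $\ell(t)=1$ for $d\ge3$ and $\ell(t)=\ln(et)$ for $d=2$. In particular, if $t_n\to\infty$ and $t_n=o(\sqrt n)$, then
\[
\PP\Big(\pm(T_n-\E T_n)\ge t_n\Big(\sum_{i=1}^nd_i^2\Big)^{1/2}\Big)
=\exp\Big\{-(1+o(1))\frac{t_n^2}{2}\Big\}.
\]
\item[(ii)] Inequality \eqref{logavg} holds for $1\le b\le cn^{1/6}$.
\end{itemize}
\end{theorem}

No restriction is placed on the normalizer, and the limits involve no unknown constant of the model.

\subsection{Disordered Ising Models}

On a finite graph of maximal degree at most $\Delta$, consider the partition function
\[
\mathcal Z=\sum_{\sigma}\exp\Big\{\sum_{uv}J_{uv}\sigma_u\sigma_v+\sum_vh_v\sigma_v\Big\},
\qquad \sigma_v\in\{-1,1\}.
\]
Suppose that all coefficients lie in $[-K,K]$. Let $n$ of them be i.i.d.\ with a law $\nu$ whose support has at least three points, and let the others be deterministic. This includes the Edwards--Anderson and random field models with bounded disorder, in every dimension and at every positive temperature.

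\begin{theorem}\label{ising}
For the random order martingale of $\ln\mathcal Z$, inequality \eqref{two} holds for $\pm W_n$ and $1\le t\le c\sqrt n$. Here $\ell=1$, and the constants depend only on $\Delta$, $K$ and $\nu$.
\end{theorem}

\section{Proof of Theorems}

The positive constants $c,C$ may change from line to line. We use Freedman's inequality \cite{F75} in the following form. A martingale with differences bounded in absolute value by $a$, and with $\langle S\rangle_n\le v$, satisfies
\[
\PP(|S_n|\ge x)\le2\exp\Big\{-\frac{x^2}{2(v+ax/3)}\Big\}.
\]

\subsection{Proof of Theorem \ref{main}}

We begin with the Poincar\'e type inequality. Combining a martingale decomposition with couplings is a known technique; compare Lu and Yau \cite{LY93} and Chazottes et al.\ \cite{CCKR07}. Here we weight each pair of paths by the smaller of its two densities, which lets us use the couplings of the original law.

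Fix a $j$-coupling for each $j$, and denote its expectation by $\E_j$.

\begin{lemma}\label{poin}
Let $\Q$ be admissible, $p_k=q_1\cdots q_k$ and $m\le n$. Suppose that, for deterministic $\beta_k\ge0$,
\[
\E_j[(q_k-q_k')^2|\G_{k-1}]\le\beta_k^2\qquad(j<k\le m).
\]
Then every bounded $\F_m$-measurable $g$ satisfies
\[
\var_\Q(g)\le\frac32\,m\exp\Big\{5\sum_{k\le m}\beta_k\Big\}
\max_{j\le m}\E_j\big[(p_m\wedge p_m')(g-g')^2\big].
\]
\end{lemma}

\begin{proof}
Put $g_k=\E_\Q[g|\F_k]$ and $w_k=\var_\PP(g_k|\F_{k-1})$. For $j\le k$ define
\[
a_{j,k}^2=\E_j[(p_k\wedge p_k')(g_k-g_k')^2],\qquad A_k=\max_{j\le k}a_{j,k}.
\]
In the $k$-coupling we have $p_k\wedge p_k'\ge p_{k-1}/2$ and $\E_k[(g_k-g_k')^2|\G_{k-1}]=2w_k$. Hence $\E_\Q w_k\le a_{k,k}^2$. Since $q_k\le3/2$,
\begin{equation}\label{dec}
\var_\Q(g)=\sum_{k\le m}\E_\Q\var_\Q(g_k|\F_{k-1})\le\frac32\sum_{k\le m}A_k^2.
\end{equation}

For $j<k$, write
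\[
g_{k-1}-g_{k-1}'=\E_j[q_k(g_k-g_k')|\G_{k-1}]+\E_j[(q_k-q_k')g_k'|\G_{k-1}].
\]
Because $q_k-q_k'$ has conditional mean zero, the second term is at most $\beta_k\sqrt{w_k'}$ in absolute value. Next, $q_k^2/(q_k\wedge q_k')\le q_k+3|q_k-q_k'|$. By Cauchy--Schwarz, the square of the first term is therefore at most
\[
(1+3\beta_k)\,\E_j[(q_k\wedge q_k')(g_k-g_k')^2|\G_{k-1}].
\]
We also have $(p_{k-1}\wedge p_{k-1}')(q_k\wedge q_k')\le p_k\wedge p_k'$. Minkowski's inequality, with weight $p_{k-1}\wedge p_{k-1}'$, now gives
\[
a_{j,k-1}\le\sqrt{1+3\beta_k}\,a_{j,k}+\beta_k\,a_{k,k}.
\]
Thus $A_{k-1}\le e^{5\beta_k/2}A_k$. Iterate this and substitute in \eqref{dec}.
\end{proof}

The assumptions are unchanged when $S$ is replaced by $-S$, so we consider $W_n$ only. It suffices to treat $t_0\le t\le c\sqrt N$ with $t_0$ large and $c$ small. Smaller values of $t$ then follow by monotonicity, after changing the constants. We repeatedly use $c_k\le L(n-k+1)^{-1/2}$.

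\medskip\noindent{\it The upper bound.}
This part follows the peeling method of \cite{LS00,Z20}. For $k\le n_0$ we have $\xi_k^2\le C/n$. Freedman's inequality for $[S]-\langle S\rangle$, together with (A2), gives
\begin{equation}\label{low}
\PP\big([S]_n<1/(2L)\big)\le e^{-N}+2e^{-cn}.
\end{equation}
Always $\langle S\rangle_n\le C\ln(en)$. Applying (A3) with $\Q=\PP$ and $\theta=1/\ln(en)$ therefore gives $\E[S]_n=\E\langle S\rangle_n\le C$. Consequently
\[
(2L)^{-1}\le[S]_n\le e^{t^2}
\]
outside an event of probability $Ce^{-t^2}$.

Let $\psi(x)=\min(|x|,|x|^3)$ and $\Psi(\lambda)=\sum_k\E[\psi(\lambda\xi_k)|\F_{k-1}]$. The inequality $e^{x-x^2/2}\le1+x+C\psi(x)$ holds for all real $x$, so
\begin{equation}\label{super}
\E\exp\{\lambda S_n-\lambda^2[S]_n/2-C\Psi(\lambda)\}\le1.
\end{equation}
Apply (A3) with $\theta=t/\sqrt n$. Use $p=3$ when $n-k+1\ge t^2$, and $p=1$ otherwise. Outside an event of probability $Le^{-t^2}$, we obtain
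\[
\Psi(\lambda)\le Ct^3/\sqrt n\qquad\text{for all }0\le\lambda\le\sqrt{2L}\,t.
\]

The remaining range of $\sqrt{[S]_n}$ is covered by $Ct^3$ intervals $[r,r(1+1/t)]$ with $r\ge(2L)^{-1/2}$. On one such interval take $\lambda=t/r$ and put $u=\sqrt{[S]_n}/r$. If $W_n\ge t$, then
\[
\lambda S_n-\lambda^2[S]_n/2\ge t^2(u-u^2/2)\ge(t^2-1)/2.
\]
Apply \eqref{super} and sum over the intervals. This proves the upper bound.

\medskip\noindent{\it The lower bound, step 1: change of measure.}
Put
\[
\delta=\frac1t+\frac t{\sqrt n},\qquad m=n-\lceil\delta n\rceil,\qquad
V=\langle S\rangle_m,\qquad b_k=\frac{c_k}{\sqrt{n-k+1}}.
\]
The number $\delta$ is as small as we wish, so $m\ge n_0$. Direct summation gives
\begin{equation}\label{sums}
c_m^2+\sum_{k\le m}b_k^2\le\frac C{\delta n},\qquad
\sum_{k\le m}b_k\le C\ell(t),\qquad
\sum_{k\le m}c_k^2\le C\ln(et).
\end{equation}
Also $t/\sqrt{\delta n}\le\sqrt\delta$. Hence, for $0\le\lambda\le\lambda_1:=4\sqrt L\,t$, the choice
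\[
q_k=1+\lambda\xi_k\quad(k\le m),\qquad q_k=1\quad(k>m)
\]
defines an admissible probability $\Q_\lambda$. Lemma \ref{poin} applies to it with $\beta_k=\lambda b_k$.

Write $v_k=\E[\xi_k^2|\F_{k-1}]$. Since $\E[p_m^2\prod_{k\le m}(1+\lambda^2v_k)^{-1}]=1$, Cauchy--Schwarz and (A2) yield
\begin{equation}\label{nondeg}
\Q_\lambda(V<1/L)\le e^{\lambda^2/(2L)-N/2}\le e^{-t^2}.
\end{equation}
Under $\Q_\lambda$, the conditional mean of $\xi_k$ is $\lambda v_k$ for $k\le m$. By \eqref{sums},
\begin{equation}\label{cheb}
\E_{\Q_\lambda}(S_m-\lambda V)^2\le C\ln(et).
\end{equation}

\medskip\noindent{\it Step 2: no level is skipped.}
Fix $\tau\in[t,2t]$, to be chosen at the end. Set
\[
G=S_m-\tau\sqrt V,\qquad g=\min(1,\max(G,0)),\qquad B=\{-1\le G\le2\}.
\]
On $\{V\ge1/L\}$, the quantity $\lambda V-\tau\sqrt V$ is at most $-t/\sqrt L$ for $\lambda=0$, and at least $2t/\sqrt L$ for $\lambda=\lambda_1$. By \eqref{nondeg} and \eqref{cheb}, the mean of $g$ is below $1/2$ under $\Q_0$ and above $1/2$ under $\Q_{\lambda_1}$. This mean is a polynomial in $\lambda$. Choose $\lambda\in(0,\lambda_1)$ at which it equals $1/2$, and write $\Q=\Q_\lambda$.

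In a $j$-coupling, $v_k=v_k'$ for $k\le j$, and $|\sqrt{v_k}-\sqrt{v_k'}|\le b_k$ for $k>j$. Thus (A1) and \eqref{sums} give
\[
|G-G'|\le c_m+\tau\Big(\sum_{k\le m}b_k^2\Big)^{1/2}\le\frac{Ct}{\sqrt{\delta n}}\le1.
\]
In particular, $g\ne g'$ is possible only when both paths are in $B$. Outside $B$ we have $|g-1/2|=1/2$. Lemma \ref{poin} therefore gives
\[
\frac{1-\Q(B)}4\le\var_\Q(g)\le\frac{Ct^2}{\delta}\,e^{Ct\ell(t)}\,\Q(B).
\]
Since $1/\delta\le t$, we conclude that
\begin{equation}\label{layer}
\Q(B)\ge e^{-Ct\ell(t)}.
\end{equation}

\medskip\noindent{\it Step 3: the quadratic variation and the last steps.}
Take $\theta=\delta/\ln(en)$. Let $\bar\xi_k=\xi_k$ if \eqref{mom} holds at index $k$, and let $\bar\xi_k=0$ otherwise. This truncation is predictable. By (A3), it changes nothing outside an event of $\Q$-probability
\begin{equation}\label{bad}
L\exp\{-t\sqrt n/(L\ln(en))\}.
\end{equation}
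By construction,
\[
\sum_{k\le m}\E[|\bar\xi_k|^3|\F_{k-1}]\le\frac C{\sqrt n},\qquad
\sum_{k\le m}\E[\bar\xi_k^4|\F_{k-1}]\le\frac Cn,\qquad
\sum_{k>m}\E[\bar\xi_k^2|\F_{k-1}]\le C\delta.
\]

For $k\le m$ put $\zeta_k=2\lambda^{-2}(\lambda\bar\xi_k-\ln(1+\lambda\bar\xi_k))$. Then $0\le\zeta_k\le2\bar\xi_k^2$ and $|\zeta_k-\bar\xi_k^2|\le C\lambda|\bar\xi_k|^3$. Consider either of the sequences $(\zeta_k)_{k\le m}$ and $(\bar\xi_k^2)_{k\le m}$. Its terms are at most $C/(\delta n)$. Under $\Q$, its conditional variances sum to at most $C/n$, and its conditional means sum to
\[
\sum_{k\le m}\E[\bar\xi_k^2|\F_{k-1}]+O(\delta).
\]
By Freedman's inequality, each of the two sums is within $\delta$ of the sum of its conditional means, except with $\Q$-probability
\begin{equation}\label{bad2}
4e^{-cn\delta^2}\le4e^{-ct^2}.
\end{equation}

The steps after $m$ are not tilted. Given $\F_m$, Markov's inequality shows that with $\Q$-probability at least $1/2$,
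\[
\sum_{k>m}\bar\xi_k^2\le C\delta\qquad\text{and}\qquad\Big|\sum_{k>m}\bar\xi_k\Big|\le1.
\]

We have $B\in\F_m$. Since $t$ is large and $n\ge t^2$, the probabilities \eqref{nondeg}, \eqref{bad} and \eqref{bad2} are negligible compared with \eqref{layer}. Hence there is an event $B_*\subseteq B$ with $\Q(B_*)\ge\Q(B)/4$ on which
\[
V\ge\frac1L,\qquad [S]_n\le V+C\delta,\qquad S_n\ge\tau\sqrt V-2,
\]
and
\[
\ln\frac{d\Q}{d\PP}=\lambda S_m-\frac{\lambda^2}2\sum_{k\le m}\zeta_k
\le\lambda(\tau\sqrt V+2)-\frac{\lambda^2V}2+Ct^2\delta
\le\frac{\tau^2}2+Ct^2\delta.
\]
On $B_*$ we thus have $W_n\ge\tau(1-C_1\delta)$, where $C_1$ does not depend on $\tau\in[t,2t]$. Choose $\tau=t/(1-C_1\delta)$. Then
\[
\PP(W_n\ge t)\ge\PP(B_*)\ge\exp\{-t^2/2-Ct^2\delta\}\,\Q(B_*).
\]
As $t^2\delta=t+t^3/\sqrt n$, inequality \eqref{layer} completes the proof. \qed

\subsection{Proof of Theorem \ref{bd}}

We check (A1)--(A3) with $\alpha=0$ and a large $L=L(K)$. We may assume that $n$ is large. Since $|\xi_k|\le K/\sqrt n$, condition (A3) holds. Moreover,
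\[
\langle S\rangle_n-\langle S\rangle_{n_0}\le K^2(1/L+1/n)\le1/(2K),
\]
which gives (A2).

For (A1), let the two copies agree before time $j$ and make their $j$th steps independently. Suppose they choose the indices $i$ and $i'$. Afterwards, when the first copy chooses an index outside $\{i,i'\}$, let the second choose the same index and observe the same value. If $i\ne i'$ and the first copy chooses $i'$, let the second choose $i$, with an independent value. This is a $j$-coupling. The revealed data differ only in the coordinates $i,i'$, so $|S_k-S_k'|\le2K/\sqrt n$.

Fix $k>j$ and condition on $\G_{k-1}$. Let $U$ be the set of unrevealed indices outside $\{i,i'\}$. For each copy, take the expectation of $f$ given its revealed data and $(Y_l)_{l\in U}$. Let $D$ be the difference of these two expectations, so that $|D|\le2K/\sqrt n$.

If the next index is $l\in U$, then $\xi_k-\xi_k'=\E[D|Y_l]-\E D$. These variables are orthogonal projections of $D$ onto mutually orthogonal subspaces. By Bessel's inequality their second moments sum to at most $4K^2/n$. There is at most one other possible index, and for it $|\xi_k-\xi_k'|\le2K/\sqrt n$. Averaging over the $n-k+1$ choices gives
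\[
\E[(\xi_k-\xi_k')^2|\G_{k-1}]\le\frac{8K^2}{n(n-k+1)}.
\]
Thus Theorem \ref{main} applies. \qed

\subsection{Proof of Theorem \ref{sharp}}

Fix a smooth nondecreasing function $\sigma$ with
\[
\sigma(z)=z\ \ (|z|\le1/2),\qquad \sigma(z)=-1\ \ (z\le-10),\qquad \sigma(z)=7\ \ (z\ge10).
\]
Put $a=t/2$ and $n=2h$. Let the $X_k$ be independent and uniform on $\{\pm h^{-1/2}\}$, and let $Z_k=X_1+\dots+X_k-a$. Define $\xi_k=X_k$ for $k\le h$, and $\xi_k=\sigma(Z_{k-1})X_k$ for $k>h$.

Conditions (A2) and (A3) are immediate. For (A1), resample $X_j$ only. This shifts the later values of $Z$ by $O(n^{-1/2})$, so $|\xi_k-\xi_k'|\le C/n$ for $k>j$. By Taylor's formula, the sum of $\sigma'(Z_{i-1}+v)X_i$ over any interval of indices is an increment of $\sigma$ plus $O(1)$. It is therefore bounded, uniformly in $v$ and $a$. Integrating over the shift $v$ gives $|S_k-S_k'|\le C/\sqrt n$.

As $n\to\infty$, the pair $(S_n,[S]_n)$ converges in law to
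\[
S=Z_1+a+\int_1^2\sigma(Z_s)\,dZ_s,\qquad V=1+\int_1^2\sigma(Z_s)^2\,ds\in[1,50],
\]
where $Z$ is now a Brownian motion started at $-a$. Let $W=S/\sqrt V$ and $d\Q_\lambda=e^{\lambda S-\lambda^2V/2}d\PP$, with $a/4\le\lambda\le3a$. Under $\Q_\lambda$, the variable $Z_1$ is $N(\lambda-a,1)$. On $[1,2]$ we have $dZ=\lambda\sigma(Z)ds+dB$ for a Brownian motion $B$.

Let $s_0$ be the first time $s\ge1$ with $|Z_s|\ge1/2$. Until then $Z$ solves $dZ=\lambda Z\,ds+dB$. Given $Z_1$, the solution of this equation at time $3/2$ is normal with variance $(e^\lambda-1)/(2\lambda)$. So $s_0\le3/2$, except with probability $e^{-ca}$.

Except with probability $2e^{-\lambda/16}$, we also have $|B_{s_0+u}-B_{s_0}|<1/4+\lambda u/8$ for all $u$. The outward drift is at least $\lambda/4$ when $|Z|\ge1/4$. Hence $Z$ then keeps its sign and satisfies $|Z_{s_0+u}|\ge1/4+\lambda u/8$. If the sign is negative, $V\le2$. If it is positive, $V\ge16$ for large $a$.

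By the law of $Z_1$, the negative sign has probability at most $e^{-ca^2}$ when $\lambda>1.1a$. The same holds for the positive sign when $\lambda<0.9a$. Finally, $S-\lambda V$ is the terminal value of a continuous $\Q_\lambda$-martingale with quadratic variation at most $50$. So $|W-\lambda\sqrt V|\le0.1a$, except with probability $e^{-ca^2}$. Altogether, $W\le1.7a$ or $W\ge3.5a$ outside an event of probability $e^{-ca}$. Therefore
\[
\Q_\lambda(t\le W\le t+1)\le e^{-ca}.
\]

When $t\le W\le t+1$, the integer $\lambda$ nearest to $W/\sqrt V$ lies in $[a/4,3a]$ and satisfies $\lambda S-\lambda^2V/2\ge t^2/2-7$. Summing over these integers gives
\[
\PP(t\le W\le t+1)\le Cte^{-t^2/2-ct}.
\]
By weak convergence, the same bound holds for $W_n$ when $n$ is large. It remains to add the upper bound of Theorem \ref{main} for $\PP(W_n\ge t+1)$. \qed

\subsection{Proof of Theorem \ref{avg}}

We use the method of mixtures; see Robbins and Siegmund \cite{RS70} and de la Pe\~na, Klass and Lai \cite{PKL04}. We may assume $b\ge4$. Put $M_\lambda=\exp\{\lambda S_n-\lambda^2[S]_n/2\}$. If $0\le\lambda^3\varepsilon\le1/8$, then $\prod_k(1+\lambda\xi_k)$ has mean one, and its logarithm differs from $\ln M_\lambda$ by at most $\lambda^3\varepsilon$. Hence $\E M_\lambda=1+O(\lambda^3\varepsilon)$.

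For $1\le a\le a'\le b$, define
\[
J_{a,a'}(w)=\int_a^{a'}e^{uw-u^2/2}\,\frac{du}u .
\]
With $R=\sqrt{[S]_n}$ we have $J_{a,a'}(W_n)=\int_{a/R}^{a'/R}M_\lambda\,d\lambda/\lambda$. Since $L^{-1/2}\le R\le L^{1/2}$, we may enlarge or shrink the interval to a deterministic one. This gives
\begin{equation}\label{mix}
\E J_{a,a'}(W_n)=\ln(a'/a)+O(1).
\end{equation}

The integral in \eqref{logavg} equals $\E H(W_n)$, where
\[
H(w)=\int_1^b\frac{1_{\{w\ge t\}}}{t(1-\Phi(t))}\,dt.
\]
For $w\le1$, both $H(w)$ and $J_{1,b}(w)$ are bounded. For $1\le w\le b/2$, Mills' ratio and Laplace's method show that both equal
\[
\sqrt{2\pi}\,w^{-1}e^{w^2/2}\big(1+O(1/w)\big).
\]
For $w\ge b/2$, both are at most $CJ_{b/4,b}(w)$. Finally, $J_{a,2a}(w)\ge ce^{w^2/2}/a$ when $a\le w\le2a$. Thus
\[
|H-J_{1,b}|\le C+CJ_{b/4,b}+C\sum_{1\le2^i\le b/2}2^{-i}J_{2^i,2^{i+1}}.
\]
Evaluate at $W_n$, take expectations and use \eqref{mix}. \qed

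\subsection{Proof of Theorem \ref{tsp}}

We may assume that $n$ is large. Dilate the cube by $n^{1/d}$, so that it has volume $n$, and keep the notation $\mu$ and $X_i$. Write $T(A)$ for the shortest tour length of a set $A$. We consider the Doob martingale of $f=n^{-1/2}T(\{X_1,\dots,X_n\})$, whose self-normalized ratio is \eqref{ratio}. Shortcutting and insertion give
\begin{equation}\label{ins}
0\le T(A\cup\{y\})-T(A)\le2\operatorname{dist}(y,A).
\end{equation}
Let $A_k=\{X_i:i\ne k\}$ and
\[
u_k(y)=\E[T(A_k\cup\{y\})-T(A_k)|\F_{k-1}].
\]
Then
\[
\xi_k=n^{-1/2}\Big(u_k(X_k)-\int u_k\,d\mu\Big).
\]
We verify (A1)--(A3) with $\alpha=1/d$ and $N=cn$.

\medskip\noindent{\it Condition (A1).}
Fix a point $y$. Its squared distance to $\{X_{k+1},\dots,X_n\}$ has mean at most $C(n/(n-k+1))^{2/d}$. When $k=n$, the diameter of the cube gives the same bound for the distance to any other point. Hence
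\begin{equation}\label{usup}
0\le u_k\le C\big(n/(n-k+1)\big)^{1/d},
\end{equation}
and $|\xi_k|\le c_k$ for large $L$.

For the $j$-coupling, resample $X_j$ and keep all other points, as in the proof of \cite{RT89}. Let $D=f-f'$. By \eqref{ins}, $\E[D^2|\G_k]\le c_k^2$ for $k\ge j$. Thus $|S_k-S_k'|=|\E[D|\G_k]|\le c_k$.

Let $k>j$. Given $\G_{k-1}$, the variable $D$ is a symmetric function of the i.i.d.\ points $X_k,\dots,X_n$. Its $n-k+1$ centered one-variable projections are orthogonal and identically distributed. The first of them is $\xi_k-\xi_k'$. Bessel's inequality gives the second bound in (A1).

\medskip\noindent{\it Condition (A3).}
Put $n_1=\lfloor n/4\rfloor$ and $\rho(y)=\operatorname{dist}(y,\{X_1,\dots,X_{n_1}\})$. We have $u_k\le C$ for $k\le n_1$, and $u_k\le2\rho$ for $k>n_1$.

Let $\Q$ be admissible and let $r\ge r_0$, with $r_0$ a large constant. If $r$ exceeds the diameter of the cube, then $\{\rho>r\}$ is empty. Otherwise, divide the cube into $J\le Cn/r^d$ congruent cubes of diameter at most $r$. The set $\{\rho>r\}$ is covered by those containing none of the first $n_1$ points. Under $\Q$, every conditional law of a new point dominates $\mu/2$. With $i=\lceil Jr^{-5}\rceil$, it follows that
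\[
\Q\big(\mu(\rho>r)>\kappa r^{-5}\big)\le\binom Ji e^{-cni/J}
\le(er^5)^ie^{-cni/J}\le e^{-c'nr^{-5}}.
\]
The last step uses $n/J\ge cr^d$.

For $\theta\le1/n$, condition (A3) is vacuous. For $\theta\ge r_0^{-5}$, it follows from \eqref{usup}. Otherwise, sum the last estimate over $r=2^sr_0\le\theta^{-1/5}$, $s=0,1,\dots$, and let $r_*$ be the largest such $r$. With $\Q$-probability at least $1-Ce^{-cn\theta}$,
\begin{equation}\label{holes}
\mu(\rho>r_*)\le C\theta,\qquad \int_{\{\rho\le r_*\}}\rho^4\,d\mu\le C.
\end{equation}
Use $u_k\le2\rho$ on $\{\rho\le r_*\}$ and \eqref{usup} on its complement. This proves \eqref{mom}.

\medskip\noindent{\it Condition (A2).}
We first show that there is $\gamma>0$ such that, for every past,
\begin{equation}\label{meanadd}
\int u_k\,d\mu\ge\gamma/2\qquad(k\le n/2).
\end{equation}
Any $m$ points of $[0,1]^d$ have a tour of length at most $C_dm^{1-1/d}$ \cite{Few55}. The optimal tour in our dilated cube therefore has length at most $Cn$. For a large constant $R$, at most $n/8$ points are incident to one of its edges longer than $R$.

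Call $X_i$ \emph{flat} if there are other sample points $x,z$, both within distance $R$ of it, such that
\[
|X_i-x|+|X_i-z|\le|x-z|+\gamma.
\]
If $X_i$ is not flat and has no long edge, then deleting it shortens the optimal tour by at least $\gamma$.

Condition on all points except $X_i$. Divide the cube into at most $Cn$ congruent cells of diameter at most one. Each point is within distance $R$ of at most $C_R$ cells. Thus the cells having more than $K$ points within distance $R$ have total $\mu$-measure at most $\kappa C_R/K$. Choose $K$ so that this is at most $1/8$.

In each remaining cell, the flat positions lie in at most $K^2$ ellipsoids with focal distance at most $2R$. Since $d\ge2$, their volumes tend uniformly to zero with $\gamma$. For small $\gamma$, the conditional probability that $X_i$ is flat is therefore at most $1/4$.

Given $\F_{k-1}$, the points $X_k,\dots,X_n$ are exchangeable, and there are at least $n/2$ of them. The expected proportion of them that are not flat and have no long edge is at least $1/2$. The expected saving from deleting any one of them is $\int u_k\,d\mu$. This proves \eqref{meanadd}.

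On the other hand, $u_k\le\gamma/4$ on $\{\rho\le\gamma/8\}$ when $k>n_1$. The $\mu$-measure of this set has mean at least $c$, and changes by at most $C/n$ when one point is moved. By the bounded differences inequality it exceeds $c/2$ with probability at least $1-e^{-c'n}$. On that event, \eqref{meanadd} gives $\var_\mu(u_k)\ge c\gamma^2/32$ for all $n_1<k\le n/2$. This proves (A2), and part (i) follows from Theorem \ref{main}.

\medskip\noindent{\it Part (ii).}
Let $\mathcal H\in\F_{n_1}$ be the event that $\sup\rho\le n^{1/(3d)}$ and $\int\rho^3d\mu\le C$. A union bound over empty cubes, and \eqref{holes} with $\theta=n^{-2/3}$, give $\PP(\mathcal H^c)\le Ce^{-cn^{1/3}}$.

On $\mathcal H^c$, replace $\xi_k$ by zero for $k>n_1$. The new differences are bounded by $Cn^{-1/3}$. Their conditional second moments sum to at most $C$, and their conditional absolute third moments sum to at most $C/\sqrt n$. By Freedman's inequality, for a large constant $C_2$,
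\[
\sum\xi_k^2\le C_2,\qquad\sum|\xi_k|^3\le C_2/\sqrt n
\]
outside an event of probability $Ce^{-c\sqrt n}$.

Stop the martingale as soon as either running sum exceeds its bound. If its final quadratic variation is below $1/(2L)$, append $n$ independent symmetric steps $\pm n^{-1/2}$. The resulting martingale satisfies the assumptions of Theorem \ref{avg} with $\varepsilon=C/\sqrt n$. By \eqref{low}, its self-normalized ratio equals $W_n$ outside an event of probability $Ce^{-cn^{1/3}}$. This changes the integral in \eqref{logavg} by at most $Ce^{b^2/2-cn^{1/3}}$, which is bounded for $b\le c'n^{1/6}$. The same argument applies to $-W_n$. \qed

\subsection{Proof of Theorem \ref{ising}}

The derivative of $\ln\mathcal Z$ in one coefficient is the Gibbs mean of the corresponding spin or product of spins. So $f=n^{-1/2}\ln\mathcal Z$ has differences at most $2K/\sqrt n$.

The second derivative is the Gibbs variance of the same sign variable. Given all the other spins, each spin takes either value with probability bounded below in terms of $\Delta$ and $K$. Hence this variance is at least some $c_0>0$.

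After averaging over the other unrevealed coefficients, $\ln\mathcal Z$ is thus a function $\varphi$ of the next coefficient such that $|\varphi'|\le1$ and $\varphi(y)-c_0y^2/2$ is convex on $[-K,K]$. No such function is constant on the support of $\nu$. These functions form a compact set modulo constants, so $\var_\nu(\varphi)\ge c$. Therefore $\langle S\rangle_n\ge c$ surely, and Theorem \ref{bd} applies with $N=n$. \qed

\end{document}
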